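# Movement of D-Optimal Sensors Without a Distance Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the edge weights of a graph change, so does the D-optimal placement of sensors for its first $K$ Laplacian modes. Yin and Schaposnik bounded the resulting bottleneck movement when the drift is very small and the old optimum beats all distant competitors by a margin. We show that neither condition is needed when the number of sensors is close to $K$. On a $d$-dimensional mesh with $n$ vertices and inverse-polynomial eigengaps, no sensor has to travel more than $O((n/K)^{1/d}\log^4 n)$ hops, even with ties and with projector drift up to $1-n^{-2}$. This is optimal up to logarithms. For $K$ sensors and an arbitrary change of the mesh weights, the movement equals, within the same error, the bottleneck transport distance between the old and new leverage scores. Both results come from an area law valid on every weighted graph. On a randomly weighted torus of dimension at least two, even redrawing all weights moves each sensor only polylogarithmically many sensor spacings. When the eigengap is a fixed fraction of the largest eigenvalue, a nonsingular placement of $K$ sensors that is optimal within $O(\log n)$ hops is globally optimal.

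*Keywords:* bottleneck matching, leverage scores, graph signal sampling.

## 1. Introduction

Recovering a signal with $K$ degrees of freedom takes $K$ sensors, and the D-optimality criterion says where to put them. If the signal model changes, the sensors have to follow. Practical schemes let each sensor move at most $P$ hops per update [15]. Yin and Schaposnik [19] asked when this restriction still allows a global optimum to be reached.

Their answer is a certificate. The restriction is lossless if the old optimum exceeds every configuration more than $P$ hops away by a sufficient *distance margin*. This margin is evaluated by enumerating configurations, and one distant tie makes it zero. With $m\le K$ sensors, the certificate also requires the projector drift to be smaller than the optimal determinant, which is typically exponentially small in $m$. They further prove that no movement bound in terms of perturbation size and eigengap can vanish with the perturbation. This leaves open how far a large fleet actually has to travel.

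Think of a thousand buoys spread over a sea. A slight change in the model may replace every optimal position. However, the number of buoys in a bay is essentially the number of retained modes that live there, and only modes straddling the mouth of the bay leave any freedom. If this holds for all regions at once, Hall's theorem matches every old position to a nearby new one. We make this argument precise. Our findings are as follows.

1. *Movement without a margin.* For $m$ close to $K$, every old maximizer is close to every new one unless many directions of the signal subspace turn through almost a right angle (Theorem 4.4). The eigengap enters only through its logarithm. On meshes with inverse-polynomial gaps, the bound is $O(\log^4 n)$ sensor spacings.

2. *A formula for large changes.* For $m=K$ and any two weightings, the movement equals the bottleneck transport distance between their leverage scores, up to the same additive error. It can therefore be estimated from both sides without finding either optimum.

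3. *Random weights.* On a torus of dimension at least two, the optimal placements for two independent random weightings are, with high probability, only $O(\log^6 n)$ spacings apart (Theorem 5.3).

4. *Local optima are global.* For $m=K$ and a constant relative eigengap, the movement is $O(\log n)$ on every graph, provided the drift stays away from one. A nonsingular configuration that is optimal within such a radius is an exact global maximizer (Theorem 6.4).

5. *Necessity.* One sensor spacing of movement can be unavoidable. Neither the dependence on $|m-K|$ nor the dependence on the eigengap can be removed.

Section 2 gives the background and definitions. Sections 3–4 prove the area law and the main theorem. Sections 5–6 treat random weights and large gaps, and Section 7 gives the lower bounds.

## 2. Background and Setup

We first describe the earlier ideas on which the proofs rely (Section 2.1). We then fix the model and the length scale in which movement is measured (Section 2.2).

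### 2.1 Related work

1. **Dynamic sensor placement.** The $P$-hop restriction is due to Nomura et al. [15], within the sampling theory of bandlimited graph signals [17]. The movement problem and its formulation by bottleneck matching are those of [19]. We know of no earlier movement bound for this problem without a margin.

2. **Density of sampling sets.** Counting sampling points through the eigenvalues of a concentration operator is Landau's method [12]. For Fekete points, the continuous analogue of D-optimal configurations, equidistribution was proved on certain compact manifolds in [16], and transport estimates were obtained on complex manifolds in [13]. Here we need estimates for arbitrary subsets of a graph with irregular weights. Passing from discrepancy to bounded displacement follows an idea of Laczkovich [11].

3. **Structure of spectral projectors.** A large gap gives exponential decay of the projector [5, 8]. For banded matrices, Kressner and Šušnjara [10] showed that off-diagonal blocks have numerical rank only logarithmic in the inverse gap; see also [4]. Proposition 3.4 uses their mechanism and replaces the size of a cut by the number of low modes near it.

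4. **Determinant maximization.** The conditioning of locally optimal selections is classical [9, 14]. Section 6 uses the minimal exchange cycles of Brown et al. [6]. Their general setting gives an approximation factor $K^{O(K)}$. For a gapped Laplacian, we use these cycles to prove an exact local-to-global principle.

### 2.2 Setup

**Assumption 2.1 (Model).** The graph $G=(V,E)$ is fixed and connected, with $n\ge2$ vertices and hop distance $\operatorname{dist}$. At times $t$ and $t+1$ its edges carry positive weights $w$. At each time the weighted Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n=:\Lambda$, and
$$\delta:=\lambda_{K+1}-\lambda_K>0$$
for a fixed $1\le K<n$.

We omit time subscripts when only one weighting is involved. The columns of $U\in\mathbb R^{n\times K}$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$. Put $\Pi=UU^\top$ and $\rho=\|\Pi_t-\Pi_{t+1}\|$. Unmarked norms are Euclidean or operator norms. The *leverage measure* is
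$$\mu(v)=\Pi_{vv}.$$
It has total mass $K$, and $\mu(v)\ge1/n$ because constants lie in the range of $\Pi$.

For $A\subseteq V$, let $A^r$ be the set of vertices within distance $r$ of $A$, and write $\mathsf B(v,r)=\{v\}^r$. Let $\partial A$ consist of both endpoints of all edges leaving $A$. We write $D_A$ for the diagonal indicator matrix and $U_A$ for the rows of $U$ indexed by $A$. Let $N(A,x)$ count the eigenvalues smaller than $x$ of the principal submatrix $L_{AA}$.

Throughout, $\ell$ is any number satisfying
$$\ell\ge\log(2n\Lambda/\delta)$$
at each time under discussion. Constants $C,c>0$ are absolute unless stated otherwise. We repeatedly use two elementary facts:
$$\langle f,Lf\rangle\le x\|f\|^2\ \Longrightarrow\ \|\Pi f\|^2\ge(1-x/\lambda_{K+1})\|f\|^2,\tag{1}$$
$$\mu(A)\ge\sum_i\|\Pi f_i\|^2\quad\text{for orthonormal }f_i\text{ supported in }A.\tag{2}$$

A configuration is a set $S$ of $m$ vertices. As in [19], its objective is $F(S)=\log\det(U_SU_S^\top)$ for $m\le K$ and $F(S)=\log\det(U_S^\top U_S)$ for $m\ge K$.

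**Definition 2.2 (Bottleneck distances).** For configurations of equal size, $d_{\rm match}(S,S')$ is the least $R$ for which some bijection $S\to S'$ moves each vertex at most $R$ hops. For nonnegative measures of equal mass, $W_\infty(\pi,\pi')$ is the least $R$ for which they have a coupling supported on pairs at distance at most $R$.

By the max-flow min-cut theorem,
$$W_\infty(\pi,\pi')\le R\iff \pi(A)\le\pi'(A^R)\ \text{ for all }A\subseteq V.\tag{3}$$
Thus $W_\infty$ is a metric and can be computed by maximum flows. Hall's theorem gives $d_{\rm match}(S,S')=W_\infty(\mathbf 1_S,\mathbf 1_{S'})$.

**Definition 2.3 (Stable configuration).** A configuration is *stable* if all $\min\{m,K\}$ singular values of $U_S$ are at least $n^{-2}$.

**Lemma 2.4 (Maximizers are stable).** *If $S$ maximizes $F$, these singular values are at least $1/n$.*

*Proof.* The maximum is finite because $U$ has rank $K$. Denote the rows of $U$, written as columns, by $u_v$.

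Let $m\le K$ and $H=U_SU_S^\top$. Then $1/(H^{-1})_{ss}$ is the squared distance from $u_s$ to the span of the other selected rows. By optimality, no row is farther from this span. The squared distances of all $n$ rows sum to $K-m+1\ge1$. Hence $(H^{-1})_{ss}\le n$ and $\operatorname{tr}H^{-1}\le n^2$.

Let $m\ge K$, $H=U_S^\top U_S$ and $\tau_{vv'}=u_v^\top H^{-1}u_{v'}$. Replacing $s\in S$ by $v\notin S$ multiplies the determinant by
$$(1-\tau_{ss})(1+\tau_{vv})+\tau_{sv}^2\le1.$$
Summing over $s$ gives $(m-K+1)\tau_{vv}\le K$. Also $\tau_{ss}\le1$ for $s\in S$. Hence $\operatorname{tr}H^{-1}=\sum_v\tau_{vv}\le n^2$. ∎

Stability does not require optimality. For $m=K$, strong rank-revealing QR [9] finds in polynomial time a set for which all entries of $UU_S^{-1}$ have modulus at most $2$. Such a set is stable.

The next definition says that $h$ is at least a wavelength, and that no region supports many more low modes than the leverage near it.

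**Definition 2.5 (Admissible pair).** An integer $h\ge1$ and a number $\kappa\ge1$ are *admissible* if $\Lambda/h^2\le\lambda_{K+1}$ and
$$N(A,\lambda_K+\Lambda/h^2)\le\kappa\,\mu(A^h)\qquad\text{for all }A\subseteq V.$$

Increasing $h$ or $\kappa$ preserves admissibility.

**Proposition 2.6 (Arbitrary graphs).** *Let $\Theta$ be the spectral projector of $L$ for $[0,4\lambda_{K+1})$. Then*
$$h=\Big\lceil\sqrt{\Lambda/\lambda_{K+1}}\Big\rceil,\qquad \kappa=2\max_v\frac{\Theta_{vv}}{\Pi_{vv}}\le\frac{2}{\min_v\mu(v)}$$
*are admissible.*

*Proof.* We have $\lambda_K+\Lambda/h^2\le2\lambda_{K+1}$. A unit eigenvector of $L_{AA}$ with eigenvalue below $2\lambda_{K+1}$, extended by zero, satisfies $\|\Theta f\|^2\ge1/2$. Summing over an orthonormal family gives $N(A,2\lambda_{K+1})\le2\sum_{v\in A}\Theta_{vv}\le\kappa\mu(A)$. ∎

**Definition 2.7 (Mesh).** A weighted graph is a *$d$-dimensional mesh with constant $a$* if its weights lie in $[1/a,a]$ and, for every $v$ and every integer $1\le r\le\operatorname{diam}G$:

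- $r^d/a\le|\mathsf B(v,r)|\le ar^d$;
- every $f$ with zero sum on $\mathsf B(v,r)$ satisfies $\sum_{\mathsf B(v,r)}f^2\le ar^2\sum(f(x)-f(y))^2$, the last sum running over the edges inside $\mathsf B(v,ar)$.

These are the usual volume and Poincaré conditions. They hold for cubic grids and tori with arbitrary weights bounded above and below.

**Proposition 2.8 (Meshes).** *A mesh has an admissible pair with $h\asymp(n/K)^{1/d}$ and $\kappa\le C$. Moreover,*
$$\lambda_{K+1}\asymp h^{-2},\qquad N(A,2\lambda_{K+1})\le C|A^h|/h^d.\tag{4}$$
*The constants depend only on $a$ and $d$.*

*Proof.* Put $h_0=(n/K)^{1/d}$. Degrees are bounded, so $\Lambda\le C$. Let $p_r(A)$ be the largest size of a subset of $A$ with pairwise distances greater than $r$. The balls of radius $r$ about such a subset cover $A$, and those of radius $\lfloor r/2\rfloor$ are disjoint. For $r\ge1$, the volume bounds therefore give
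$$cn/r^d\le p_r(V)\le\max\{1,Cn/r^d\},$$
and show that the concentric balls of radius $ar$ have bounded overlap.

Suppose $f$ is supported in $A$ and has zero sum on each covering ball. The Poincaré condition gives $\|f\|^2\le Cr^2\langle f,Lf\rangle$. Hence
$$N(A,c/r^2)\le p_r(A).\tag{5}$$
Taking $A=V$ and $r=\lceil Ch_0\rceil$ yields $\lambda_{K+1}\ge c/h_0^2$.

Conversely, $\mathsf B(v,r)$ supports a function with Rayleigh quotient at most $C_1/r^2$. Take $(r-\operatorname{dist}(v,\cdot))_+$, or a constant if $r>\operatorname{diam}G$. For $r=\lfloor ch_0\rfloor\ge1$ there are $K+1$ disjoint, nonadjacent balls of radius $r$, so $\lambda_{K+1}\le C/h_0^2$. If $ch_0<1$, this follows from $\Lambda\le C$.

Choose $h=\lceil Ch_0\rceil$ so that $\max\{\Lambda,2C_1\}/h^2\le\lambda_{K+1}$. By (1) and (2), each ball of radius $h$ has leverage at least $1/2$. Thus
$$p_{2h}(A)\le\min\{2\mu(A^h),\,C|A^h|/h^d\}.$$
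For $r=\lfloor ch_0\rfloor$ with $c$ small, (5) gives $N(A,2\lambda_{K+1})\le p_r(A)$. This also holds when $r=0$, since $p_0(A)=|A|$. Finally, the volume bounds give $p_r(A)\le Cp_{2h}(A)$. ∎

## 3. An Area Law for Stable Configurations

Fix an admissible pair and set
$$\sigma=e^{-3\ell},\qquad \eta=e^{-5\ell},\qquad b=\lceil6h\ell\rceil.$$
For $B\subseteq V$, let $\nu_1,\dots,\nu_K\in[0,1]$ be the eigenvalues of $U^\top D_BU$. Their sum is $\mu(B)$. The quantity
$$T(B)=\sum_{i=1}^K\min\{1,\ \nu_i(1-\nu_i)/\sigma^2\}$$
measures how many modes straddle the boundary of $B$. Note that $T(B)=T(V\setminus B)$.

The argument has three steps. Lemma 3.1 reduces counting sensors to bounding $T(B)$. Lemma 3.2 bounds the number of modes visible on $\partial B$. Lemma 3.3 shows that $T(B)$ exceeds this number by at most a factor of order $\ell^2$.

**Lemma 3.1 (Counting concentrated modes).**
$$\#\{i:\nu_i\ge\sigma^2\}\le\mu(B)+T(B),\qquad \#\{i:\nu_i>1-\sigma^2\}\ge\mu(B)-T(B).$$
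*In particular, the range of $\Pi$ has a subspace of dimension at least $\mu(B)-T(B)$ on which $\|f-D_Bf\|\le\sigma\|f\|$.*

*Proof.* If $\nu\ge\sigma^2$, then $\nu+\min\{1,\nu(1-\nu)/\sigma^2\}\ge1$. Summing gives the first inequality. Applying it to $V\setminus B$, whose eigenvalues are $1-\nu_i$, gives the second. The subspace is the image under $U$ of the span of the eigenvectors with $\nu_i>1-\sigma^2$. ∎

**Lemma 3.2 (Localization).**

*(a) For $Z\subseteq V$, the matrix $\Pi D_Z$ is within $\eta$ in operator norm of a matrix of rank at most $N(Z^b,\lambda_K+\Lambda/h^2)$.*

*(b) Every ball of radius $b$ has leverage at least $1/2$.*

*Proof.* Let $\mathrm{Ch}_b$ be the Chebyshev polynomial of degree $b$. For $x_0\ge0$, put $x_1=x_0+\Lambda/h^2$ and
$$p(x)=\eta\,\mathrm{Ch}_b\big(1+2(x_1-x)/\Lambda\big).$$
Then $|p|\le\eta$ on $[x_1,x_1+\Lambda]$. For $x\le x_0$,
$$p(x)\ge\tfrac12\eta(1+2/h)^b\ge\tfrac12\eta e^{b/h}\ge1.$$

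For (a), take $x_0=\lambda_K$ and $A=Z^b$. We have $\Pi=Mp(L)$, where $M=U\operatorname{diag}(1/p(\lambda_i))U^\top$ has norm at most one. Walks of length at most $b$ from $Z$ stay in $A$. Hence $p(L)D_Z=p(L_{AA})D_Z$, with $p(L_{AA})$ extended by zero. All but $N(A,x_1)$ eigenvalues of $p(L_{AA})$ have modulus at most $\eta$, which proves (a).

For (b), take $x_0=0$ and $f=p(L)e_v$. This vector is supported in $\mathsf B(v,b)$. Since $x_1\le\lambda_{K+1}$, we have $\|(I-\Pi)f\|\le\eta$. Its component along the constants gives $\|\Pi f\|\ge n^{-1/2}\ge\eta$. Now apply (2) to $f/\|f\|$. ∎

The next lemma is a standard rational approximation estimate (compare [4, 10]).

**Lemma 3.3 (Sylvester equations).** *Let $H$ and $-H'$ be symmetric matrices with spectra in $[\delta/2,\Lambda]$. The equation $HY-YH'=X$ has a unique solution, and $\|Y\|_F\le\|X\|_F/\delta$. There is a matrix $Z$ with*
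$$\operatorname{rank}Z\le C\ell^2\operatorname{rank}X,\qquad \|Y-Z\|_F\le e^{-6\ell}\|Y\|_F.$$

*Proof.* The first statement follows by diagonalizing $H$ and $H'$. For $\zeta>0$, define
$$\Phi_\zeta(Y)=(H-\zeta)(H+\zeta)^{-1}\,Y\,(H'+\zeta)(H'-\zeta)^{-1}.$$
Direct expansion gives
$$Y-\Phi_\zeta(Y)=-2\zeta(H+\zeta)^{-1}X(H'-\zeta)^{-1}.$$
The maps $\Phi_\zeta$ do not increase rank. By telescoping, a composition $\Phi$ of $j$ such maps satisfies $\operatorname{rank}(Y-\Phi Y)\le j\operatorname{rank}X$.

Use each shift $\zeta=4^i\delta$, for $0\le i<\lceil\log_4(2\Lambda/\delta)\rceil$, exactly $q=\lceil3\ell\rceil$ times. For $x\in[\delta/2,\Lambda]$, every ratio $|x-\zeta|/(x+\zeta)$ is at most one, and for some shift it is at most $1/3$. Hence $\|\Phi Y\|_F\le9^{-q}\|Y\|_F$. Take $Z=Y-\Phi Y$. ∎

**Proposition 3.4 (Few modes straddle a boundary).** *For every $B\subseteq V$,*
$$T(B)\le1+C\ell^2\min\big\{|\partial B|,\ N((\partial B)^b,\lambda_K+\Lambda/h^2)\big\}.\tag{6}$$
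*Consequently,*
$$T(B)\le C\ell^2\min\big\{|\partial B|,\ \kappa\,\mu((\partial B)^{2b})\big\}.\tag{7}$$

*Proof.* Let $U_\perp$ contain the remaining eigenvectors of $L$, and set $Y=U_\perp^\top D_BU$. The eigenvalues of $Y^\top Y$ are $\nu_i(1-\nu_i)$. By the Eckart–Young theorem, every matrix $Z$ satisfies
$$T(B)\le\operatorname{rank}Z+\|Y-Z\|_F^2/\sigma^2.\tag{8}$$

Put $\lambda_*=(\lambda_K+\lambda_{K+1})/2$. Let $H$ and $H'$ be the diagonal matrices of the numbers $\lambda_i-\lambda_*$ for $i>K$ and $i\le K$, respectively. The commutator $LD_B-D_BL$ is supported on $\partial B\times\partial B$, so
$$HY-YH'=U_\perp^\top(LD_B-D_BL)D_{\partial B}U=:X.$$

Let $p$ be the minimum in (6). By Lemma 3.2(a), or trivially if $p=|\partial B|$, we can write $X=X_0+X_1$ with $\operatorname{rank}X_0\le p$ and $\|X_1\|_F\le2\Lambda\eta\sqrt n$. The corresponding solutions satisfy $Y=Y_0+Y_1$ and
$$\|Y_1\|_F\le e^{-4\ell},\qquad \|Y_0\|_F\le\sqrt n+1\le e^\ell.$$
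Lemma 3.3 applied to $Y_0$ gives $Z$ of rank at most $C\ell^2p$ with $\|Y-Z\|_F\le e^{-4\ell}+e^{-5\ell}\le\sigma$. Now (8) proves (6).

For (7), use admissibility and $h\le b$. If $\partial B\ne\emptyset$, Lemma 3.2(b) absorbs the additive $1$. Otherwise $B$ is empty or equal to $V$, and $T(B)=0$. ∎

**Theorem 3.5 (Area law).** *Every stable configuration $S$ and every $B\subseteq V$ satisfy*
$$\big||S\cap B|-\mu(B)\big|\le C\ell^2\min\big\{|\partial B|,\ \kappa\,\mu((\partial B)^{2b})\big\}+|m-K|.$$

*Proof.* Suppose $m\le K$. All singular values of $U_{S\cap B}$ are at least $n^{-2}\ge\sigma$. Hence $U^\top D_BU\succeq U_{S\cap B}^\top U_{S\cap B}$ has at least $|S\cap B|$ eigenvalues of size at least $\sigma^2$.

Suppose $m\ge K$. The quadratic form $U^\top D_BU$ is at least $\sigma^2$ on unit vectors in the kernel of $U_{S\setminus B}$. This kernel has dimension at least $|S\cap B|-(m-K)$.

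In both cases Lemma 3.1 gives
$$|S\cap B|\le\mu(B)+T(B)+(m-K)_+.$$
Applying this to $V\setminus B$ gives $|S\cap B|\ge\mu(B)-T(B)-(K-m)_+$. The result follows from (7). ∎

## 4. Movement Bounds Without a Margin

Lemma 4.1 turns the area law into a transport bound. Lemma 4.3 compares the leverage measures at the two times. Together they give the main theorem.

**Lemma 4.1 (From discrepancy to displacement).** *Let $\pi,\bar\mu$ be nonnegative measures with $\bar\mu(v)\ge1/n$ for all $v$ and $\bar\mu(V)\le n$. Suppose that, for an integer $r\ge1$ and some $M\ge1$,*
$$|\pi(B)-\bar\mu(B)|\le M\bar\mu((\partial B)^r)\qquad\text{whenever }\emptyset\ne B\ne V.$$
*Put $J=1+\lceil2(M+1)\log n\rceil$ and $R=(2r+2)J$. Then every $A$ with $A^R\ne V$ satisfies*
$$\pi(A)\le\bar\mu(A^R),\qquad \bar\mu(A)\le\pi(A^R).$$

*Proof.* Assume $A\ne\emptyset$. Put $A_j=A^{j(2r+2)}$ and $z_j=\bar\mu(A_{j+1}\setminus A_j)$ for $0\le j<J$. These shells are nonempty, so $z_j\ge1/n$.

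The set $B_j=(A_j)^{r+1}$ satisfies $(\partial B_j)^r\subseteq A_{j+1}\setminus A_j$. Therefore
$$\bar\mu(A_j)-Mz_j\le\pi(B_j)\le\bar\mu(A_{j+1})+Mz_j.$$

If $\pi(A)>\bar\mu(A^R)$, the upper bound gives $Mz_j>\sum_{i>j}z_i$ for every $j$. Each tail sum then exceeds the next by a factor greater than $1+1/M$. Thus
$$\sum_jz_j>(1+1/M)^{J-1}/n\ge n,$$
a contradiction. If $\bar\mu(A)>\pi(A^R)$, the lower bound gives $Mz_j>\sum_{i<j}z_i$ for every $j$. The same contradiction follows with the order reversed. ∎

**Definition 4.2 (Defect).** The *defect* $k$ is the number of singular values of $U_t^\top U_{t+1}$ smaller than $e^{-\ell}$.

The defect counts the directions of the old subspace that are almost orthogonal to the new one.

**Lemma 4.3 (Comparing two times).**

*(a) If $\rho\le1-n^{-2}$, then $k=0$.*

*(b) The defect is at most the number of edges whose weights change.*

*(c) For every $B$, we have $|\mu_t(B)-\mu_{t+1}(B)|\le T_t(B)+T_{t+1}(B)+k$.*

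*Proof.* (a) For $f$ in the range of $\Pi_t$,
$$\|\Pi_{t+1}f\|^2\ge(1-\rho^2)\|f\|^2.\tag{9}$$
Here $1-\rho^2\ge n^{-2}\ge e^{-2\ell}$.

(b) By symmetry, assume $\lambda_K(L_t)\le\lambda_K(L_{t+1})$. If $j$ weights change, the kernel of $L_{t+1}-L_t$ meets the range of $\Pi_t$ in dimension at least $K-j$. On this intersection, (1) gives
$$\|\Pi_{t+1}f\|^2\ge(\delta_{t+1}/\Lambda_{t+1})\|f\|^2\ge e^{-2\ell}\|f\|^2.$$

(c) Apply Lemma 3.1 to $B$ at time $t$ and to $V\setminus B$ at time $t+1$. This gives subspaces $X,X'$ of the two ranges with
$$\dim X+\dim X'\ge K+\mu_t(B)-\mu_{t+1}(B)-T_t(B)-T_{t+1}(B).$$
They satisfy $|\langle f,g\rangle|\le2\sigma\|f\|\|g\|$ for $f\in X$ and $g\in X'$.

In orthonormal bases adapted to $X$ and $X'$, the matrix $U_t^\top U_{t+1}$ thus has a block of norm at most $2\sigma<e^{-\ell}$. Setting this block to zero leaves rank at most $2K-\dim X-\dim X'$. By the definition of $k$, that rank is at least $K-k$. This proves one inequality, and exchanging the times proves the other. ∎

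**Theorem 4.4 (Movement without a margin).** *Under Assumption 2.1, let $(h,\kappa)$ be admissible at both times. Let $S_t$ and $S_{t+1}$ be any configurations of $m$ sensors that are stable at their respective times. In particular, they may be any maximizers.*

*(a) For every $m$,*
$$d_{\rm match}(S_t,S_{t+1})\le Ch\ell^2\big(\kappa\ell^2+k+|m-K|\big).$$

*(b) If $m=K$, then $W_\infty(\mathbf 1_{S_i},\mu_i)\le C\kappa h\ell^4$ for $i\in\{t,t+1\}$. Consequently, however large the change of weights,*
$$\big|\,d_{\rm match}(S_t,S_{t+1})-W_\infty(\mu_t,\mu_{t+1})\,\big|\le C\kappa h\ell^4.$$

*Proof.* (a) Put $\bar\mu=(\mu_t+\mu_{t+1})/2$. For $\emptyset\ne B\ne V$, Lemma 3.2(b) gives $\bar\mu((\partial B)^{2b})\ge1/2$. Theorem 3.5, Lemma 4.3(c) and (7) therefore show, at both times, that
$$\big||S_i\cap B|-\bar\mu(B)\big|\le M\bar\mu((\partial B)^{2b}),\qquad M=C\kappa\ell^2+2k+2|m-K|.$$
Apply Lemma 4.1 with $r=2b$, so that $R\le Ch\ell^2M$. For $A\subseteq S_t$ with $A^{2R}\ne V$,
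$$|A|\le\bar\mu(A^R)\le|S_{t+1}\cap A^{2R}|.$$
If $A^{2R}=V$, the inequality between the outer terms is immediate. Hall's theorem gives $d_{\rm match}(S_t,S_{t+1})\le2R$.

(b) Apply Lemma 4.1 to $\mathbf 1_{S_i}$ and $\mu_i$, with $r=2b$ and $M=C\kappa\ell^2$. The masses are equal, so (3) gives the first claim. The second follows from the triangle inequality. ∎

**Corollary 4.5 (Lossless $P$-hop restriction on meshes).** *Suppose both weightings are $d$-dimensional meshes with constant $a$ and have eigengap at least $n^{-q}$. Suppose also that $|m-K|\le\log^2n$, and that either $\rho\le1-n^{-2}$ or at most $\log^2n$ weights change. Then every new maximizer lies within*
$$P=C(a,d,q)\,(n/K)^{1/d}\log^4n$$
*hops of every old maximizer, and indeed of every old stable configuration.*

*Proof.* Here we may take $\ell=O(\log n)$. Combine Theorem 4.4(a), Proposition 2.8 and Lemma 4.3. ∎

The perturbation hypothesis $\|L_t-L_{t+1}\|<\delta_t/4$ of [19] implies $\rho\le1/3$ [19, Lemma 4.2], so it is covered. The path example of [19] is also consistent with the corollary: it has $K=2$, so one sensor spacing is comparable to the whole path.

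## 5. Redrawing All the Weights

Theorem 4.4(b) applies to changes far larger than the eigengap. We use it here for random weights.

In this section $G$ is the $d$-dimensional discrete torus, with $d\ge2$ and side length a power of two. The weights are independent, with a common bounded density supported in $[1/a,a]$. Constants may depend on $d$ and this distribution, and we may assume that $n$ is large.

We first express leverage through a quantity that depends only on nearby weights, and then bound the eigengaps from below.

**Lemma 5.1 (Local eigenvalue counts).** *On any graph, if $\lambda_K+\delta/4\le x\le\lambda_{K+1}-\delta/4$, then*
$$|N(B,x)-\mu(B)|\le T(B).$$

*Proof.* On the span of the eigenvectors counted by $N(B,x)$, (1) gives $\|\Pi f\|^2\ge\frac{\delta}{4\Lambda}\|f\|^2\ge\sigma^2\|f\|^2$. The matrices $D_B\Pi D_B$ and $U^\top D_BU$ have the same nonzero eigenvalues. Lemma 3.1 therefore gives $N(B,x)\le\mu(B)+T(B)$.

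Conversely, let $f\ne0$ lie in the subspace provided by Lemma 3.1. Then
$$\langle D_Bf,(L-x)D_Bf\rangle\le(-\delta/4+2\sigma\Lambda)\|f\|^2<0.$$
Thus $D_B$ is injective on that subspace, and $N(B,x)\ge\mu(B)-T(B)$. ∎

The next proof uses the resampling argument of Combes, Germinet and Klein [7].

**Lemma 5.2 (Polynomial gaps).** *With probability at least $1-C/n$, all consecutive eigenvalues differ by at least $n^{-5}$.*

*Proof.* The bound (5), applied with $A=V$ and $r=\operatorname{diam}G$, gives $\lambda_2\ge c/n$. Consider an interval $I=[x,x+2n^{-5})=[x,(1+\tau)x)$ with $x\ge c/(2n)$, so that $\tau\le Cn^{-4}$. Let $N_I(w)$ count the eigenvalues in $I$.

Multiply the weights by $1+\tau$, one edge at a time. Let $\chi_e$ be the decrease, at the step for edge $e$, in the number of eigenvalues below $(1+\tau)x$. Then $N_I=\sum_e\chi_e$.

With the other weights fixed, rank-one interlacing shows that this eigenvalue count is nonincreasing in $w_e$ and drops by at most one in total. Hence $\chi_e\in\{0,1\}$, and $\chi_e=1$ confines $w_e$ to an interval of length at most $a\tau$. Its conditional probability is at most $C\tau$, so $\mathbb E N_I\le Cn\tau$.

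Let $w^{(e)}$ be $w$ with the weight of $e$ independently redrawn. Interlacing gives $N_I(w^{(e)})\ge N_I(w)-1$. Therefore
$$\mathbf 1\{N_I(w)\ge2\}\le\sum_e\chi_e(w)\,N_I(w^{(e)}).$$
Integrating each term first in $w_e$ gives $\Pr(N_I\ge2)\le C(n\tau)^2\le Cn^{-6}$. Take a union bound over the $O(n^5)$ relevant intervals whose left endpoints are multiples of $n^{-5}$. ∎

**Theorem 5.3 (Random weights).** *With probability at least $1-C/n$, for every $1\le K<n$ and every stable configuration $S$ of $K$ sensors,*
$$W_\infty\big(\mathbf 1_S,\tfrac Kn\mathbf 1_V\big)\le C(n/K)^{1/d}\log^6n.$$
*Consequently, for two such weightings with any joint law, with probability at least $1-C/n$, all old and new maximizers with $m=K$ satisfy*
$$d_{\rm match}(S_t,S_{t+1})\le C(n/K)^{1/d}\log^6n.$$

*Proof.* Let $\Omega$ be the event of Lemma 5.2, on which we may take $\ell=7\log n$ for every $K$. Let $\mathcal X$ consist of the positive multiples of $n^{-6}$ up to a deterministic upper bound for $\Lambda$. On $\Omega$, the middle half of the $K$-th gap contains some $x\in\mathcal X$. By (4), this point satisfies $h_x:=x^{-1/2}\asymp(n/K)^{1/d}$.

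*Step 1: decomposition by scale.* Fix $x\in\mathcal X$, and let $s_0$ be the least power of two that is at least $h_x\ell$. If $s_0$ exceeds the side of the torus, the conclusion is trivial for the corresponding $K$.

For a dyadic cube $Q$ of side $s_0$, put $Z_Q=N(Q,x)$. For a larger dyadic cube with children $Q'$, put
$$Z_Q=N(Q,x)-\sum_{Q'}N(Q',x).$$
Thus $N(Q,x)$ is the sum of these variables over all dyadic subcubes of $Q$ of side at least $s_0$.

Put $\beta_s=\ell^3(s/h_x)^{d-1}$. Suppose that $\Omega$ holds and $x$ lies in the middle half of the $K$-th gap. For a cube of side $s\ge s_0$, we have $|(\partial Q)^{b+h}|\le Ch\ell s^{d-1}$. Hence (4) and (6) give $T(Q)\le C\beta_s$. Lemma 5.1 and additivity of $\mu$ then give
$$|Z_Q|\le C_2\beta_s$$
for $s>s_0$. For $s=s_0$, the same bound follows directly from (4).

*Step 2: concentration.* For arbitrary weights, let $\widetilde Z_Q$ be $Z_Q$ truncated to $[-C_2\beta_s,C_2\beta_s]$. It depends only on the edges meeting $Q$. At a fixed scale these variables are identically distributed. Sorting the cubes by the parities of their positions splits them into at most $2^d$ families of independent variables.

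Apply Hoeffding's inequality and a union bound. With probability at least $1-1/n$, for all $x\in\mathcal X$, all dyadic $Q$ of side $s$, and all scales $s_0\le s'\le s$,
$$\Big|\sum_{Q'\subseteq Q,\ \text{side }s'}\big(\widetilde Z_{Q'}-\mathbb E\widetilde Z_{Q'}\big)\Big|\le C\sqrt\ell\,(s/s')^{d/2}\beta_{s'}\le C\sqrt\ell\,\beta_s.$$
The last inequality uses $d\ge2$.

Intersect this event with $\Omega$, fix $K$, and choose $x$ as above. The truncation is then inactive. Summing over scales and using Lemma 5.1 gives
$$\big|\mu(Q)-\iota_x|Q|\big|\le C\ell^2\beta_s,$$
where $\iota_x$ does not depend on $Q$. The case $Q=V$ allows us to replace $\iota_x$ by $K/n$. Thus
$$\Big|\frac{\mu(Q)}{K|Q|/n}-1\Big|\le\frac{C\ell^5h}{s}.\tag{10}$$

*Step 3: transport.* We use successive bisection, as in [1]. Identify vertices with unit cells, which changes transport distances by at most $d$. Start with the uniform measure of mass $K$ and halve the boxes one coordinate at a time.

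Suppose a box carries its correct total mass, spread uniformly, and its two halves should receive fractions $p$ and $1-p$. If the halved side has length $s$, a piecewise linear map in that coordinate achieves this with displacement $s|p-1/2|$. Each half is a union of boundedly many dyadic cubes of comparable side. By (10), the displacement is at most $C\ell^5h$ as long as $s\ge C'\ell^5h$.

Stop at that scale and rearrange arbitrarily within each remaining box. There are $O(\log n)$ rounds, so $W_\infty(\mu,\frac Kn\mathbf 1_V)\le Ch\ell^6$. Theorem 4.4(b) and the triangle inequality complete the proof. ∎

## 6. Large Eigengaps: Local Optima Are Global

Throughout this section $m=K$ and the graph is arbitrary. The relevant length is
$$\xi=\frac{\sqrt{\Lambda\lambda_{K+1}}}{\delta}\ge1.$$
It is bounded when the eigengap is a fixed fraction of $\Lambda$, as for many small communities joined by weak edges.

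We first show that the projector tolerates slowly varying rescalings of the vertices, and derive a matching criterion. We then show that every local optimum is well conditioned after a rescaling of this kind.

For a real antisymmetric function $\theta$ on ordered adjacent pairs, put $L^\theta_{uv}=e^{\theta_{uv}}L_{uv}$, leaving the diagonal unchanged. Let $\lambda_*$ be the midpoint of the gap. For a matrix $M$, let $\Pi(M)$ denote its Riesz projector for the eigenvalues with real part below $\lambda_*$.

Given $\alpha>0$, call a matrix $\Gamma$ *$r$-local* if $\|\omega\Gamma\omega^{-1}\|\le3/2$ for all
$$\omega=\operatorname{diag}\big(e^{-\alpha\min\{\operatorname{dist}(v,A),\,r\}}\big),\qquad\emptyset\ne A\subseteq V.$$
The following is a form of the Combes–Thomas estimate [8, 3].

**Lemma 6.1 (Rescaling).** *There is an absolute $c_0>0$ such that the following hold for $0<\alpha\le c_0/\xi$ and $M=L^\theta+\Delta$.*

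*(a) If $|\theta|\le2\alpha$ and $\|\Delta\|\le\delta/8$, then $\|\Pi(M)-\Pi\|\le1/2$.*

*(b) If $|\theta|\le\alpha$ and $\|\Delta\|\le e^{-\alpha r}\delta/8$, then $\Pi(M)$ is $r$-local. In particular, $\Pi$ is $r$-local for every $r$.*

*Proof.* For real vectors $f,g$, the edge $\{u,v\}$ contributes
$$-w_{uv}\big[(\cosh\theta_{uv}-1)(f_ug_v+f_vg_u)+\sinh\theta_{uv}\,(f_ug_v-f_vg_u)\big]$$
to $\langle f,(L^\theta-L)g\rangle$. Write $f_ug_v-f_vg_u=f_u(g_v-g_u)+(f_u-f_v)g_u$. Weighted degrees are at most $\Lambda$, so Cauchy–Schwarz bounds the modulus of the total by
$$C\alpha^2\Lambda\|f\|\|g\|+C\alpha\sqrt\Lambda\big(\|f\|\|L^{1/2}g\|+\|L^{1/2}f\|\|g\|\big).$$

Put $H=|L-\lambda_*|$. Then $I\preceq(2/\delta)H$ and $L\preceq(2\lambda_{K+1}/\delta)H$. Since $\Lambda/\delta\le\xi^2$, the matrix $\mathcal E=H^{-1/2}(M-L)H^{-1/2}$ satisfies
$$\|\mathcal E\|\le C(\alpha^2\xi^2+\alpha\xi)+1/4\le1/2$$
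for small $c_0$.

For $z=\lambda_*+iy$, let $R_z=(z-L)^{-1}$. Since $\|HR_z\|\le1$, the matrix $z-M$ is invertible and
$$(z-M)^{-1}-R_z=R_zH^{1/2}\,\big[\mathcal E(I-HR_z\mathcal E)^{-1}\big]\,H^{1/2}R_z.$$
The bracket has norm at most one. Integrating the left side against $dy/(2\pi)$ gives $\Pi(M)-\Pi$. By the spectral theorem,
$$\int_{\mathbb R}\|H^{1/2}R_zg\|^2\,dy=\pi\|g\|^2,$$
and the same holds for $R_z^*$. Cauchy–Schwarz proves (a).

For (b), the matrix $\omega M\omega^{-1}$ satisfies the hypotheses of (a), and its Riesz projector is $\omega\Pi(M)\omega^{-1}$. ∎

**Lemma 6.2 (Matching criterion).** *Let $0<\alpha\le c_0/\xi$, let $S^\star$ maximize $F$, and let $|S|=K$. Suppose that $\Gamma$ is $r$-local and that, for some $\beta>0$,*
$$\|D_S\Gamma f\|\ge\beta\|f\|\quad\text{for all }f\text{ in the range of }\Pi.$$
*If $e^{\alpha r}\ge3n/\beta$, then $d_{\rm match}(S,S^\star)\le r$.*

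*Proof.* Otherwise Hall's theorem gives $A\subseteq S$ with $|S^\star\setminus A^r|>|S\setminus A|$. There is then a unit vector $g$ supported on $S^\star\setminus A^r$ such that $\Gamma\Pi g$ vanishes on $S\setminus A$. Lemma 2.4 gives $\|\Pi g\|\ge1/n$. With $\omega$ associated to $A$,
$$\beta/n\le\|D_A\Gamma\Pi g\|\le\|\omega\Gamma\Pi\omega^{-1}\|\,\|\omega g\|\le\tfrac94e^{-\alpha r},$$
a contradiction. ∎

Call $S$ a *$P$-hop optimum* if $F(S)>-\infty$ and $F(S')\le F(S)$ whenever $d_{\rm match}(S,S')\le P$. The cycle argument below is adapted from [6].

**Lemma 6.3 (A potential for local optima).** *Let $S$ be a $P$-hop optimum, $Q=UU_S^{-1}$ and $\gamma=2K^4$. There are positive numbers $(x_s)_{s\in S}$ such that*
$$|Q_{vs'}|\,x_{s'}\le\gamma x_s\qquad\text{whenever }s,s'\in S\text{ and }\operatorname{dist}(v,s)\le P.\tag{11}$$

*Proof.* For distinct $s_1,\dots,s_j\in S$ and vertices $v_i\in\mathsf B(s_i,P)$,
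$$\big|\det(Q_{v_is_{i'}})_{i,i'\le j}\big|\le1.\tag{12}$$
Indeed, this is the factor by which $|\det U_S|$ changes when each row $s_i$ is replaced by row $v_i$. It is zero if a row is repeated, and otherwise $P$-hop optimality applies.

Give the arc $s\to s'$ the weight $q_{ss'}=\max_{v\in\mathsf B(s,P)}|Q_{vs'}|$, allowing loops. We claim that every simple directed cycle of length $j$ has weight product at most $(2j^4)^j$.

Suppose not, and take a shortest violating cycle $s_1,\dots,s_j$. Let $\bar q>2j^4$ be its geometric mean weight. Choose $v_i$ attaining its arc weights, and let $M$ be the matrix in (12). A diagonal similarity, which preserves the determinant and all cycle products, makes $|M_{i,i+1}|=\bar q$ for all $i$ modulo $j$.

Each other entry closes a shorter cycle along the given one. In each row, every length $p\in\{1,\dots,j-1\}$ occurs once. By minimality, the corresponding entry has modulus at most
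$$(2p^4)^p\,\bar q^{\,1-p}\le\bar q\,(p/j)^{4p}\le\bar q\,e^{-2\min\{p,j-p\}}.$$
These bounds sum to less than $\bar q/2$. After permuting columns and changing signs, $M/\bar q$ is therefore the identity plus a matrix whose absolute row sums are below $1/2$. Hence $|\det M|\ge(\bar q/2)^j>1$, contradicting (12).

All cycles thus have product at most one for the weights $q_{ss'}/\gamma$. Let $x_s$ be the largest product of these weights along a walk starting at $s$, including the empty walk. Then $1\le x_s<\infty$ and $q_{ss'}x_{s'}\le\gamma x_s$. ∎

**Theorem 6.4 (Logarithmic movement and global optimality).** *Let $m=K$.*

*(a) If $\rho<1$, all old and new maximizers satisfy*
$$d_{\rm match}(S_t,S_{t+1})\le C\max\{\xi_t,\xi_{t+1}\}\log\frac{n}{1-\rho}.$$

*(b) For every integer $P\ge C\xi\log n$, each $P$-hop optimum is a global maximizer.*

*Proof.* (a) Take $\alpha=c_0/\max\{\xi_t,\xi_{t+1}\}$. Apply Lemma 6.2 with $\Pi=\Pi_t$, $\Gamma=\Pi_{t+1}$ and $S=S_{t+1}$. By (9) and Lemma 2.4, we may take $\beta=\sqrt{1-\rho^2}/n$.

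(b) We may assume $\xi\le n$, since otherwise $P$ exceeds the diameter. Then $\Lambda/\delta\le n^2$. Put $\alpha=c_0/\xi$. Let $S$ be a $P$-hop optimum, and take $Q,\gamma,x$ from Lemma 6.3. Define
$$g(v)=\max\big\{x_s^{-1}e^{-\alpha\operatorname{dist}(v,s)}:\ s\in S,\ \operatorname{dist}(v,s)<P\big\},$$
with value zero if there is no such $s$. Set
$$Y=Q\operatorname{diag}(x),\qquad \widetilde Y=\operatorname{diag}(g)\,Y.$$
By (11), all entries of $\widetilde Y$ have modulus at most $\gamma$. Its rows indexed by $S$ form a diagonal matrix with entries at least one. Hence
$$\|y\|\le\|D_S\widetilde Yy\|\le\|\widetilde Yy\|\le\gamma n\|y\|.\tag{13}$$

We next show that the range of $\widetilde Y$ is almost invariant under a rescaled Laplacian. We have $LY=YJ$ for a matrix $J$ with eigenvalues $\lambda_1,\dots,\lambda_K$. Call an edge *regular* if $g$ is positive at both endpoints and $|\log(g(u)/g(v))|\le\alpha$. Put $\theta_{uv}=\log(g(u)/g(v))$ on regular edges and $\theta_{uv}=0$ elsewhere. The residual $Z=L^\theta\widetilde Y-\widetilde YJ$ has entries
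$$Z_{us'}=\sum_{v\ne u}L_{uv}\big(e^{\theta_{uv}}g(v)-g(u)\big)Y_{vs'}.$$

Regular edges contribute nothing, and neither do edges on which $g$ vanishes. On any other edge, let $s$ attain the maximum defining $g$ at the endpoint where $g$ is larger. That endpoint is at distance exactly $P-1$ from $s$, since otherwise the edge would be regular. Both endpoints are therefore within $P$ of $s$, and (11) gives
$$|g(v)-g(u)|\,|Y_{vs'}|\le\gamma e^{-\alpha(P-1)}.$$
Consequently $\|Z\|\le n\Lambda\gamma e^{-\alpha(P-1)}$.

Let $\Delta=-Z\widetilde Y^{+}$, where the pseudoinverse has norm at most one by (13). Then $M=L^\theta+\Delta$ satisfies $M\widetilde Y=\widetilde YJ$. Put $r=\lceil\alpha^{-1}\log(6\gamma n^2)\rceil$. If the constant in the theorem is large enough, then $r\le P$ and $\|\Delta\|\le e^{-\alpha r}\delta/8$.

By Lemma 6.1, $\Gamma=\Pi(M)$ is $r$-local and lies within $1/2$ of $\Pi$. In particular, it has rank $K$. The range of $\widetilde Y$ is a $K$-dimensional invariant subspace of $M$ with eigenvalues below $\lambda_*$, so it equals the range of $\Gamma$. For $f$ in the range of $\Pi$, (13) now gives
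$$\|D_S\Gamma f\|\ge\frac{\|\Gamma f\|}{\gamma n}\ge\frac{\|f\|}{2\gamma n}.$$
By Lemma 6.2, a global maximizer lies within $r\le P$ hops of $S$. Since $S$ is a $P$-hop optimum, it is itself a global maximizer. ∎

Thus, from any nonsingular start, repeatedly accepting improving joint moves of radius $P$ can stop only at a global maximizer. For $K=1$ all vertices tie, and part (a) reduces to the diameter bound $O(\sqrt{\Lambda/\lambda_2}\log n)$ of Alon and Milman [2]. Bounded-degree expanders show that its logarithm is necessary.

## 7. Why the Hypotheses Are Needed

We give three examples, concerning the sensor spacing, the term $|m-K|$, and the eigengap.

**Proposition 7.1 (One spacing is unavoidable).** *On the $d$-dimensional torus with unit weights, let $m=K$ and $\delta>0$. There are two maximizers at distance at least $\frac13(n/K)^{1/d}$.*

*Proof.* Let $S$ be a maximizer, and let $v$ be a vertex at the greatest distance $r\ge1$ from $S$. Then $n\le K(2r+1)^d\le K(3r)^d$. Some translate of $S$ contains $v$, and every translate is a maximizer. ∎

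**Proposition 7.2 (The number of sensors matters).** *Let $n=6p$, $K=4p$ and $m=K\pm j$, with $1\le j\le p$. The path has two arbitrarily close weightings, each with $\delta\ge1$, $\Lambda\le4$ and admissible pair $(2,8)$, such that all old and new maximizers are at distance at least $j$.*

*Proof.* Divide the path into $2p$ blocks of three vertices, and temporarily give the edges between blocks weight zero. As in the path construction of [19], we choose weights to prescribe an eigenvector. A block with weights
$$\frac{3(1+\beta)}{3+\beta},\qquad\frac{3(1-\beta)}{3-\beta}$$
has eigenvector $(1+\beta,-2,1-\beta)$ with eigenvalue $3$. Its other two eigenvalues lie in $[0,1]$. Call the block *tilted* if $\beta$ is a fixed small positive number; in all other blocks take $\beta=0$. Tilt the first $j$ blocks at time $t$ and the last $j$ at time $t+1$.

Suppose $m=K+j$. Each block needs at least two sensors. Its best determinant is $2/(3+\beta^2)$ with two sensors and $1$ with three. The extra sensors therefore occupy exactly the tilted blocks.

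Suppose $m=K-j$. No block can have three sensors. Reducing a block from two sensors to one multiplies its best determinant by $1+(1+\beta)^2/4\ge5/4$. Reducing it from one to zero multiplies it by at most $6/5$. Hence exactly one sensor is missing from each tilted block.

In both cases the number of sensors in the left half changes by $j$. At least $j$ sensors cross the middle edge in the same direction, so one of them travels at least $j$ hops.

By continuity, this persists when the connecting edges have sufficiently small positive weights. We then have $\delta\ge1$, $3\le\lambda_{K+1}\le\Lambda\le4$ and $\mu\ge1/4$. Proposition 2.6 gives admissibility, and $\|L_t-L_{t+1}\|=O(\beta)$. ∎

The last example is modeled on the concentric chains of Vitagliano, Riera and Latorre [18].

**Proposition 7.3 (The eigengap matters).** *Let $n=4p$ and $m=K=3p$. The ladder with $2p$ rungs has two weightings with admissible pair $(2,4)$ and arbitrarily small $\rho$, such that all old and new maximizers are at distance at least $n/8$.*

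*Proof.* Fix $\varphi\in(0,\pi/2)$. We first construct invertible symmetric tridiagonal matrices $J$, indexed by $-p,\dots,-1,1,\dots,p$, with negative off-diagonal entries. Their negative spectral projectors will be arbitrarily close to
$$\sum_{i=1}^pz_iz_i^\top,\qquad z_i=\cos\varphi\,e_{-i}\pm\sin\varphi\,e_i,$$
with signs independent of $\varphi$.

For $p=1$, take $J=I-2z_1z_1^\top$ with the plus sign. Given $J$, let $\Gamma$ be the $2\times2$ matrix of corner entries of $J^{-1}$. Since $J$ has $p$ negative eigenvalues, the cofactor formula shows that $\Gamma_{12}$ is nonzero, with sign depending only on $p$.

Append one index at each end, with couplings $-\epsilon$ and diagonal entries $\epsilon^2y,\epsilon^2y'$. The Schur complement on the new indices is $\epsilon^2\Sigma$, where $\Sigma=\operatorname{diag}(y,y')-\Gamma$. Choose $y,y'$ and the sign in $z_{p+1}$ so that $\Sigma$ is a positive multiple of $I-2z_{p+1}z_{p+1}^\top$. As $\epsilon\to0$, the enlarged matrix satisfies
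$$J_\epsilon\to J\oplus0,\qquad\epsilon^2J_\epsilon^{-1}\to0\oplus\Sigma^{-1}.$$
The first limit identifies the spectral subspaces of the $2p$ eigenvalues that stay away from zero. The second identifies the two remaining eigenvectors. This completes the induction.

Scale $J$ to have small norm, and give both legs of the ladder the negatives of its off-diagonal entries as weights. Let $L_0$ be the Laplacian of one leg. Choose rung weights $r_i>0$ with $L_0+2\operatorname{diag}(r)=I+J$. The ladder Laplacian acts as $L_0$ on functions symmetric between the legs, and as $I+J$ on antisymmetric functions.

Its first $3p$ modes therefore span the symmetric functions together with the antisymmetric copy of the negative subspace of $J$. Thus $\mu\ge1/2$ and $1<\lambda_{K+1}\le\Lambda\le2$, so $(2,4)$ is admissible.

The limiting projector splits into blocks on the rungs $\{-i,i\}$. Each block is $I-uu^\top$, where the squared entries of $u$ are $\frac12\sin^2\varphi$ on the left rung and $\frac12\cos^2\varphi$ on the right. A maximizer leaves one vertex vacant in each block, at a largest entry of $|u|$. By continuity, this also holds sufficiently close to the limit.

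Taking $\varphi$ just below and just above $\pi/4$ makes $\rho$ arbitrarily small and moves all $p$ vacancies from the right half to the left. Hence $p$ sensors cross the middle. At most two start on each rung, so one travels at least $p/2$ hops. ∎

## 8. Conclusions

Near critical sampling, the movement of D-optimal sensors is governed by the leverage measure.

- The number of sensors in any region equals its leverage up to a boundary term.
- On meshes with inverse-polynomial gaps, a radius of polylogarithmically many sensor spacings retains every new optimum under the drift conditions of Corollary 4.5, with no margin.
- For $m=K$, a maximum-flow computation determines the movement up to an additive error of that order, however large the change.
- With a large eigengap, optimality within a logarithmic radius implies global optimality.

The bounds are intended for large fleets. We have not optimized the constants or the powers of the logarithm, and it remains open whether a constant number of spacings suffices on the unweighted torus. The proofs use the locality of the Laplacian, so they do not cover arbitrary learned dictionaries. Finally, Theorem 6.4(b) allows sensors to move jointly and gives no efficient search of the $P$-hop ball. Whether independent single-sensor updates, as in [15], can maintain a stable configuration remains open.
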